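# SIGNWALK: Tight Bounds on the Bits per Key for Memoryless Scoring under Adaptive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Hash-based sparse attention encodes each key once and reuses the code throughout decoding. Its guarantees are usually stated for a fixed query, although each decoding query depends on earlier scores, and hence on the hash. We determine the worst-case cost of this feedback for *memoryless* scorers, which see only the index, the current query and fresh random coins. For unit keys and queries in dimension $d\ge2$, and $\varepsilon$ below an absolute constant, answering $T$ adaptive queries with root-mean-square inner-product error $\varepsilon$ takes

$$
\Theta\!\left(d\log\Big(1+\frac{\min\{\sqrt T,d\}}{d\varepsilon^2}\Big)\right)
$$

bits per key. The lower bound covers nonlinear and data-dependent indexes with unlimited secret randomness. It comes from one attack, SIGNWALK, which knows the target key but nothing about the index, and spends $O(d)$ operations per query. Random sign bits or dithered rounding, with independent seeds per key and noise added to the scores, match the bound. We also prove a lower bound when only the selected key is observed, and show that a scorer which remembers past queries needs only logarithmic dependence on $T$.

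## 1 Introduction

A language model processes its prompt in a prefill phase and then decodes one token at a time. At each step, an attention head maps a query $q$ to

$$
\frac{\sum_{j=1}^N \exp(q^\top k_j)\,v_j}{\sum_{j=1}^N\exp(q^\top k_j)},
$$

where $k_j$ and $v_j$ are the cached keys and values. Reading every key is expensive, so sparse attention first scores the keys from short codes.

SOCKET, due to Joshi et al. [1], stores signs of random projections and scores them against a softly hashed query. Its approximation theorem fixes the query before the projections are drawn. Decoding proceeds in the opposite order. The projections are drawn first, the scores influence the next token, and that token determines the next query.

This raises a question about every compact scoring index: *how many bits per key keep the scores accurate for $T$ steps of feedback?* Methods from adaptive data analysis pay a factor of about $\sqrt T$. Known attacks suggest that linear sketches must pay it. They leave open whether a nonlinear, learned or secretly randomized code can do better. We show that it cannot, as long as scoring is memoryless.

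**Key Idea:** Take a Gaussian random walk in query space, and choose the sign of each step according to the error just observed. The expected clipped error is then a submartingale. It grows at a rate set by the squared gradient of a robust regression of the scores on the queries. Since it is bounded, that gradient is usually small. If the scorer is still accurate, a small gradient lets anyone holding the index recover the key by regression. The walk also reveals information about the key, but the same gradients limit this to $O(\sqrt T)$ bits. The rest must have been stored in the index.

Our contributions, for unit vectors and sufficiently small $\varepsilon$, are as follows.

**I. The optimal memory.** We determine the bits per key for memoryless scoring up to absolute constants, for every dimension $d\ge2$, context length and number of steps (Theorem 1).

**II. One attack for every memoryless index.** When $d$ and $T$ are large enough and the index is a constant factor too small, SIGNWALK makes almost all scores of its target inaccurate (Theorem 2). In particular, for $\varepsilon^{-2}\le b\le cd$ with $c$ a small constant, $O(\varepsilon^4b^2)$ queries defeat $b$ bits per key.

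**III. Selection, reproducibility and state.** The attack extends to top-1 selection at a cost of $O(\log(1/\varepsilon))$ times more queries (Corollary 4). Scores that do not depend on the seed require nearly $d$ bits (Corollary 5). Remembering past queries avoids the $\sqrt T$ factor (Proposition 6).

## 2 Related Work

Sign random projections go back to Charikar [2]. Alon and Klartag [3] determined the bits needed to preserve the inner products of a point set fixed in advance. DASHQuant [4] is a recent data-oblivious quantizer with inner-product guarantees.

Attacks on adaptively queried sketches usually rely on the structure of the sketch. Hardt and Woodruff [5] attack real linear sketches, and Gribelyuk et al. [6] attack integer linear sketches. Closest to our result, Ahmadian, Cohen and Stemmer [7] attack linear sketches for the Euclidean norm with a nearly quadratic number of queries. Cohen et al. [8] treat composable and linear cardinality sketches.

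For statistical queries, fingerprinting gives lower bounds on the number of samples [9, 10]. Dinur et al. [11] obtain a space lower bound for efficient mechanisms under a cryptographic assumption. Some of these results cover stateful algorithms or large approximation factors, which ours does not. To our knowledge, ours is the first tight adaptive lower bound for inner products that assumes nothing about the encoder.

Several ingredients are borrowed. Adding up random probes weighted by their answers is the basic step of fingerprinting and of attacks such as [7]. Steering a Doob martingale one step at a time appears in computational concentration of measure [12]. The regression loss is Huber's [13]. What is new is the argument that controls both the progress of the attack and its information leak by the same regression gradient.

Our upper bounds adapt known methods. Privacy-based robustness gives a $\sqrt T$ overhead up to logarithms [14]. We avoid the logarithms for mean-square error using the information bounds of Russo and Zou [15] and Feldman and Steinke [16]. Proposition 6 follows the lazy-update and transcript-counting arguments of [17, 18].

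## 3 Background

### 3.1 Scoring Indexes

Keys $k_1,\dots,k_N$ and queries are unit vectors in $\mathbb R^d$. At step $t$, a scorer returns an estimate $a_{t,j}$ of $q_t^\top k_j$ for each $j$. A score is *$\varepsilon$-accurate* if $|a_{t,j}-q_t^\top k_j|\le\varepsilon$. All maps are assumed measurable.

**Assumption 1 (budget).** The index consists of a seed $\omega$ and a string $Z$ of $Nb$ bits. The seed is independent of the keys, may have any length, and may be secret. The string is an arbitrary randomized function of $\omega$ and all the keys.

**Assumption 2 (memoryless scoring).** The scores are a fixed function of $(\omega,Z,q_t)$ and fresh random coins. The scorer does not use the step number, past queries or the exact keys.

SOCKET's soft collision score satisfies both assumptions, after any fixed conversion to an inner-product estimate. A hash trained offline belongs to $\omega$. A codebook fitted to the current context is counted in $Z$.

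### 3.2 Adaptive Decoding

A *query generator* knows the keys and chooses each query from the earlier scores and its own coins. It sees neither $\omega$ nor $Z$.

Let $b^*(d,\varepsilon,T,N)$ be the least $b$ for which some index satisfying Assumptions 1 and 2 guarantees

$$
\mathbb E\,(a_{t,j}-q_t^\top k_j)^2\le\varepsilon^2\qquad(t\le T,\ j\le N)
\tag{1}
$$

for all keys and all query generators. Throughout, write

$$
M=\min\{\sqrt T,d\},\qquad B(d,\varepsilon,T)=d\log_2\Big(1+\frac{M}{d\varepsilon^2}\Big).
$$

## 4 Introducing SIGNWALK

The attack targets one key $k$, which lies in a coordinate subspace $\mathbb R^n\subseteq\mathbb R^d$. It ignores the scores of the other keys.

To *probe* a nonzero $q\in\mathbb R^n$, submit the unit query $q/\|q\|$, and let $a(q)$ be the returned score multiplied by $\|q\|$. A probe is accurate if the returned score is $\varepsilon$-accurate.

The parameters are $\delta\in(0,1/4)$ and integers $m,n$. Set

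$$
R=m^2,\qquad \eta^2=\frac1{2nR},\qquad \sigma_t^2=(2R-t)\eta^2,\qquad \Lambda=\frac2\delta .
$$

Thus $1/(2n)\le\sigma_t^2\le1/n$ for $0\le t\le R$. For a candidate key $y$, define the residual and the clipping function

$$
e_y(q)=\frac{a(q)-q^\top y}{\Lambda\varepsilon},\qquad
\psi(e)=\tfrac14\max\{-2,\min\{e,2\}\}.
$$

### 4.1 The Final Algorithm

> **Algorithm 1: SIGNWALK**
>
> Set $u_0=0$. For $t=0,\dots,R-1$:
>
> 1. **Audit.** Probe $u_t+\sigma_tz$ repeatedly, with fresh $z\sim\mathcal N(0,I_n)$. Stop as soon as at least a $\delta$ fraction of this audit's probes have been accurate.
> 2. **Measure.** Draw a fresh $z\sim\mathcal N(0,I_n)$ and probe $q=u_t+\sigma_tz$.
> 3. **Move.** Draw $\xi\in\{-1,1\}$ with mean $\psi(e_k(q))$. Set $w_t=\xi z$ and $u_{t+1}=u_t+\eta w_t$.
>
> Halt early once $T$ probes have been made.

The moves search for a region where the scorer fails. An audit in such a region is unlikely to end, so the attack spends its remaining queries there.

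## 5 Theoretical Insights

### 5.1 Theoretical Analysis

**Theorem 1 (optimal bits per key).** There are absolute constants $c,C,\varepsilon_0>0$ such that, under Assumptions 1 and 2, for all $d\ge2$, $N,T\ge1$ and $0<\varepsilon\le\varepsilon_0$,

$$
c\,B(d,\varepsilon,T)\le b^*(d,\varepsilon,T,N)\le C\,B(d,\varepsilon,T).
$$

The formula has three regimes.

| Number of steps | Bits per key |
|---|---|
| $T\le\varepsilon^4d^2$ | $\Theta(\sqrt T/\varepsilon^2)$ |
| $\varepsilon^4d^2\le T\le d^2$ | $\Theta\big(d\log(1+\sqrt T/(d\varepsilon^2))\big)$ |
| $T\ge d^2$ | $\Theta(d\log(1/\varepsilon))$ |

In the last regime, randomized hashing saves at most a constant factor over deterministic rounding. The lower bound rests on the following stronger statement.

**Theorem 2 (universal attack).** For every $\delta\in(0,1/4)$ there are $c_\delta,\varepsilon_\delta,M_\delta>0$ with the following property. If $\varepsilon\le\varepsilon_\delta$ and $M\ge M_\delta$, there are parameters $m,n$ and a finite set $\mathcal K$ of unit vectors, depending only on $(d,\varepsilon,T,\delta)$, such that the following holds for every index satisfying Assumptions 1 and 2 with $b\le c_\delta B(d,\varepsilon,T)$.

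Draw the keys independently and uniformly from $\mathcal K$, and choose a uniformly random target. With probability at least $1-4\delta$, Algorithm 1 makes $T$ probes and at most $2\delta T$ of them are accurate.

The proof is in Appendix A. The other proofs are in Appendix B.

### 5.2 A Matching Estimator

Give each key an independent seed. Its code determines a vector $\tilde k$, and its score is $q^\top\tilde k$ plus fresh $\mathcal N(0,\nu^2)$ noise.

**Proposition 3.** The following bounds hold for every query generator, key and step $t\le T$.

(a) Store $\operatorname{sign}(r_i^\top k)$ for $b\ge\sqrt T$ independent vectors $r_i\sim\mathcal N(0,I_d)$, and take

$$
\tilde k=\frac{\sqrt{\pi/2}}b\sum_{i=1}^b\operatorname{sign}(r_i^\top k)\,r_i,\qquad \nu^2=\frac{8\sqrt T}b.
$$

The mean-square error is at most $24\sqrt T/b$.

(b) Draw $\zeta$ uniformly from $[-h/2,h/2]^d$, store $\operatorname{round}((k+\zeta)/h)$, and take $\tilde k=h\operatorname{round}((k+\zeta)/h)-\zeta$. For a suitable $\nu$, the mean-square error is at most $3h^2M$.

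In the first regime, therefore, the kind of bits that SOCKET stores is optimal up to a constant, once the seeds are independent and the scores are computed as in (a).

### 5.3 What If the Scores Are Hidden?

Sparse attention may expose only the selection. A *top-1 selector* returns one key, and makes a *mistake* if another key's inner product is larger by more than $\varepsilon$. In the next two statements, $c,\varepsilon_0,M_0$ are absolute positive constants.

**Corollary 4 (selection).** Let $\varepsilon\le\varepsilon_0$ and $T'=\lfloor T/\lceil\log_2(2/\varepsilon)\rceil\rfloor$, with $\min\{\sqrt{T'},d\}\ge M_0$. Consider a memoryless top-1 selector for two unit keys in $\mathbb R^{d+1}$ whose string $Z$ has at most $cB(d,\varepsilon,T')$ bits. There are two keys and a generator, observing only the selections, that cause at least $7T'/8$ mistakes within $T$ steps with probability at least $3/4$.

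Another defense is to round the scores so that they usually do not depend on the seed.

**Corollary 5 (reproducible scores).** Let $\varepsilon\le\varepsilon_0$ and $d\ge M_0$. Suppose $|F(k,q)-q^\top k|\le\varepsilon$ for all unit $k,q$. If a $b$-bit index for one key returns exactly $F(k,q)$ with probability at least $2/3$ for every fixed pair, then $b\ge c\,d\log(1/\varepsilon)/\log d$.

### 5.4 Why Is Memorylessness Needed?

The attack uses past answers to predict the error on future queries. A scorer with state can change its behavior in response.

**Proposition 6.** Let $\varepsilon,\delta\in(0,1/2)$. Allow the scorer a shared log of past queries and $O(\varepsilon^{-2}\log(2T))$ writable bits per key. Then

$$
b=O\big(\varepsilon^{-4}\log(2T)+\varepsilon^{-2}\log(N/\delta)\big)
$$

sign bits per key make all $NT$ scores $\varepsilon$-accurate with probability at least $1-\delta$, against every query generator.

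## 6 Conclusion and Limitations

For memoryless scoring at small error, adaptive decoding multiplies the required bits by $\sqrt T$ until the code is about as long as the dimension. Nonlinearity, training and secret randomness improve this by at most a constant factor.

These are worst-case results. We report no experiments and do not claim that language models generate such queries on ordinary text. The constants in the lower bound are far from practical values. The bound does not cover large error tolerances, scorers that use the step number, or systems that check exact keys before releasing an output. The matching schemes use a separate seed for each key, and we do not count seed storage or scoring time. The optimal dependence on $\varepsilon$ for stateful scorers is not settled here.

## A Proof of Theorem 2

### A.1 Additional Notes on Theorem 2

Information is measured in nats. Let $j$ be the random target, $k=k_j$ and $S=(\omega,Z,j)$. The keys are independent of each other and of $\omega$, so

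$$
I(k;S)=\frac1N\sum_{i=1}^NI(k_i;\omega,Z)\le\frac1N I(k_1,\dots,k_N;\omega,Z)\le b\ln2.
\tag{2}
$$

By Assumption 2, the audits do not affect the moves. We may therefore define the whole walk $u_0,\dots,u_R$, whether or not the algorithm reaches its end. To each round we attach an infinite sequence of conditionally independent audit probes. Let $\mathcal F_t$ be generated by $(k,S,u_0,\dots,u_t)$.

For $y\in\mathcal K$, define

$$
f_{t,y}(z)=\mathbb E_{\rm coins}\,\psi\big(e_y(u_t+\sigma_tz)\big),\qquad
V_t(y)=\mathbb E_z f_{t,y}(z),\qquad
g_t(y)=\mathbb E_z[z f_{t,y}(z)].
$$

Here $z\sim\mathcal N(0,I_n)$, and the first expectation is over the scorer's fresh coins. For each $y$, these objects are determined by $(S,u_t)$. Abbreviate $V_t=V_t(k)$ and $g_t=g_t(k)$. Norms and inner products of functions are taken in Gaussian $L^2$. Note that $|f_{t,y}|\le1/2$.

Put

$$
\alpha=\delta^2,\qquad A=2^{16}\alpha^{-6},\qquad K=8A\Lambda^2/\delta.
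$$

Call round $t$ *good* if a fresh probe in that round satisfies $\Pr(|e_k|\le1\mid\mathcal F_t)\ge\alpha$. Let $\tau$ be the first round that is not good, with $\tau=R$ if all rounds are good. This is a stopping time.

We use two standard facts. First, data processing gives, for any event $E$ and probability measures $P,Q$,

$$
P(E)\ln\frac1{Q(E)}\le \mathrm{KL}(P\|Q)+\ln2.
\tag{3}
$$

Second, concavity gives

$$
\ln(1+cx)\ge c\ln(1+x)\qquad(0\le c\le1,\ x\ge0).
\tag{4}
$$

### A.2 Intermediate Lemmas

**Lemma 7 (progress).** The process $V_t$ is a submartingale, and

$$
\mathbb E\sum_{t<R}\|g_t\|^2\le2m.
$$

If $m\le n$, then also $\mathbb E\|u_\tau\|^2\le3$.

*Proof.* Condition on $\mathcal F_t$ and write $f=f_{t,k}$. With respect to the standard Gaussian, $w_t=\xi z$ has density

$$
\frac{1+f(w)}2+\frac{1-f(-w)}2=1+f^{\rm odd}(w),
\tag{5}
$$

where $f^{\rm odd}(w)=(f(w)-f(-w))/2$.

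Let $\rho=\eta/\sigma_t\ge1/(2m)$, and let $U_\rho f(w)=\mathbb E_zf(\rho w+\sqrt{1-\rho^2}\,z)$. Since $\sigma_{t+1}^2=\sigma_t^2-\eta^2$, we have $V_{t+1}=U_\rho f(w_t)$.

Expand $f=\sum_{i\ge0}f^{(i)}$ by Hermite degree. The operator $U_\rho$ multiplies $f^{(i)}$ by $\rho^i$. The odd degrees sum to $f^{\rm odd}$, and $f^{(1)}(z)=g_t^\top z$. Hence

$$
\mathbb E[V_{t+1}\mid\mathcal F_t]
=\langle U_\rho f,1+f^{\rm odd}\rangle
=V_t+\sum_{i\text{ odd}}\rho^i\|f^{(i)}\|^2
\ge V_t+\frac{\|g_t\|^2}{2m}.
$$

Summing and using $|V_t|\le1/2$ proves the first two claims.

By (5), $\mathbb E[w_t\mid\mathcal F_t]=g_t$ and $\mathbb E[\|w_t\|^2\mid\mathcal F_t]=n$. Write

$$
u_\tau=\eta\sum_{t<\tau}(w_t-g_t)+\eta\sum_{t<\tau}g_t.
$$

Orthogonality of martingale increments bounds the first sum, and Cauchy–Schwarz bounds the second:

$$
\mathbb E\|u_\tau\|^2\le2\eta^2Rn+2\eta^2R\cdot2m=1+2m/n\le3.\qquad\square
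$$

We next construct an observer who knows $S$, watches the walk, and tries to find $k$. Split the rounds into $m$ blocks of length $m$. At the start of block $i\in\{0,\dots,m-1\}$, give the observer the *report*

$$
\widetilde V_i=V_{im}+G_i/\sqrt m,
$$

where the $G_i$ are independent standard Gaussians. Reports exist only in the analysis. The observer computes

$$
D_t(y)=\big(V_t(y)-\widetilde V_{\lfloor t/m\rfloor}\big)^2+\|g_t(y)\|^2,
\qquad \hat k_t=\arg\min_{y\in\mathcal K}D_t(y),
$$

breaking ties in a fixed order.

**Lemma 8 (the true key fits).** We have

$$
\sum_{i=1}^{m-1}\mathbb E(V_{im}-V_{(i-1)m})^2\le1,
\qquad \mathbb E\sum_{t<R}D_t(k)\le4m.
$$

*Proof.* The process $Y_t=V_t+1/2$ is a submartingale in $[0,1]$. For $s\le t$, we have $\mathbb E[Y_s(Y_t-Y_s)]\ge0$, so

$$
\mathbb E(V_t-V_s)^2\le\mathbb EY_t^2-\mathbb EY_s^2.
$$

Telescoping proves the first claim. For $t$ in block $i$, the same inequality and the independence of $G_i$ give

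$$
\mathbb E(V_t-\widetilde V_i)^2\le\mathbb EY_{(i+1)m}^2-\mathbb EY_{im}^2+1/m.
$$

These bounds sum to at most $2m$. Lemma 7 contributes another $2m$. $\square$

**Lemma 9 (a good round identifies the key).** In a good round,

$$
\|f_{t,\hat k_t}-f_{t,k}\|^2\le AD_t(k),
\qquad
\min\Big\{1,\frac{\|\hat k_t-k\|^2}{2n\Lambda^2\varepsilon^2}\Big\}\le AD_t(k).
$$

*Proof.* Put $y=\hat k_t$. We may assume $y\ne k$. The difference of the two residuals is the affine function

$$
\ell(z)=e_y-e_k=\frac{(u_t+\sigma_tz)^\top(k-y)}{\Lambda\varepsilon}.
$$

We first show that $\ell$ is rarely small. Write its law as $\mathcal N(\mu,s^2)$, so that $\|\ell\|^2=\mu^2+s^2$. Using $e^{-x}\le(1+2x)^{-1/2}$ for $x\ge0$, we get for $\lambda>0$

$$
\mathbb Ee^{-\lambda\ell^2}
=\frac{\exp\big(-\lambda\mu^2/(1+2\lambda s^2)\big)}{\sqrt{1+2\lambda s^2}}
\le(1+2\lambda\|\ell\|^2)^{-1/2}.
$$

Markov's inequality with $\lambda=1/(2\theta^2\|\ell\|^2)$ gives $\Pr(|\ell|\le\theta\|\ell\|)\le2\theta$. Take $\theta=\alpha/4$. Since the round is good, the events $|e_k|\le1$ and $|\ell|>\alpha\|\ell\|/4$ hold together with probability at least $\alpha/2$.

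The product $(\psi(e+\ell)-\psi(e))\ell$ is always nonnegative. When $|e|\le1$, it is at least $\frac14|\ell|\min\{1,|\ell|\}$. Therefore

$$
\langle f_{t,y}-f_{t,k},\ell\rangle\ge\frac{\alpha^3}{128}\|\ell\|\min\{1,\|\ell\|\}.
\tag{6}
$$

Because $\ell$ is affine, only the projection of $f_{t,y}-f_{t,k}$ onto affine functions contributes to (6). That projection has norm

$$
\sqrt{(V_t(y)-V_t)^2+\|g_t(y)-g_t\|^2}
\le\sqrt{D_t(y)}+\sqrt{D_t(k)}\le2\sqrt{D_t(k)}.
$$

Cauchy–Schwarz now yields $\min\{1,\|\ell\|^2\}\le AD_t(k)$. The first claim follows from $|f_{t,y}-f_{t,k}|\le\min\{1,|\ell|\}$. The second follows from $\|\ell\|^2\ge\sigma_t^2\|y-k\|^2/(\Lambda\varepsilon)^2$. $\square$

**Lemma 10 (the walk reveals little).** Suppose $m\ge4A/\delta$, and distinct points of $\mathcal K$ have squared distance at least $Kn\varepsilon^2/m$. Then

$$
\Pr(\tau=R)\le\delta+\frac{b+9Am}{\ln|\mathcal K|}.
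$$

*Proof.* Choose $t^*$ uniformly from $\{0,\dots,R-1\}$, independently of everything else, and let $E=\{\hat k_{t^*}=k\}$. By Lemma 9 and the hypotheses, a good round with $\hat k_t\ne k$ has $D_t(k)\ge4/(\delta m)$. By Lemma 8, $\mathbb ED_{t^*}(k)\le4/m$. Markov's inequality gives

$$
\Pr(E\text{ and }\tau=R)\ge\Pr(\tau=R)-\delta.
\tag{7}
$$

Define *reference rules* that generate reports and steps without using $k$:

- Draw $\widetilde V_i$ from $\mathcal N(\widetilde V_{i-1},1/m)$, with $\widetilde V_{-1}=0$.
- Draw $w_t$ with density $1+f_{t,\hat k_t}^{\rm odd}$ relative to the standard Gaussian.

Let $Q$ be the law under which $k$ and $S$ are independent, with their true marginals, and the reference rules are always used. Then $Q(E)=1/|\mathcal K|$.

Let $P$ be the law under which $(k,S)$ has its true joint distribution, the true rules are used in rounds $t<\tau$, and the reference rules are used from round $\tau$ on. This process agrees with the real one up to $\tau$. By (7), $P(E)\ge\Pr(\tau=R)-\delta$.

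We bound $\mathrm{KL}(P\|Q)$ by the chain rule. The pair $(k,S)$ contributes at most $b\ln2$, by (2). Rounds from $\tau$ on contribute nothing, so all remaining expectations can be taken in the real process.

Both step densities are at least $1/2$. Since KL divergence is at most chi-square divergence, a step with $t<\tau$ contributes at most

$$
2\|f_{t,k}-f_{t,\hat k_t}\|^2\le2AD_t(k).
$$

By Lemma 8, the steps contribute at most $8Am$ in total. By the same lemma, the reports contribute at most

$$
\frac m2\sum_{i=0}^{m-1}\mathbb E(V_{im}-\widetilde V_{i-1})^2
\le\frac m2\Big(\frac14+1+1\Big)\le2m.
$$

Now (3) gives $P(E)\ln|\mathcal K|\le b\ln2+8Am+2m+\ln2\le b+9Am$. $\square$

**Lemma 11 (packing).** Let $d,H\ge2$ and $n=\min\{d,\lfloor H\rfloor\}$. There is a set $\mathcal K$ of unit vectors in $\mathbb R^n$ with squared pairwise distances at least $n/(3H)$ and

$$
\ln|\mathcal K|\ge\tfrac18\,d\ln(1+H/d).
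$$

*Proof.* Put $\Delta^2=n/(3H)$. By volume, a maximal $\Delta$-separated subset of the unit ball of $\mathbb R^{n-1}$ has at least $\Delta^{-(n-1)}$ points. Lifting it to a hemisphere in $\mathbb R^n$ does not decrease distances. Thus $\ln|\mathcal K|\ge\frac n4\ln(3H/n)$.

If $H\ge d$, this is at least $\frac d4\ln(1+H/d)$. Otherwise it is at least $H/8\ge\frac d8\ln(1+H/d)$. $\square$

### A.3 Proof of Theorem 2

**Parameters.** Take

$$
m=\lfloor M\sqrt{\delta/2}\rfloor,\qquad H=\frac m{3K\varepsilon^2},
$$

and take $n$ and $\mathcal K$ from Lemma 11. For $M_\delta$ large and $\varepsilon_\delta$ small, we have $4A/\delta\le m\le n$. The squared separation is $n/(3H)=Kn\varepsilon^2/m$, so Lemma 10 applies. Also $R\le\delta T/2$.

Write $B=B(d,\varepsilon,T)$. Lemma 11 and (4) give $\ln|\mathcal K|\ge c'B$, with $c'>0$ depending only on $\delta$. Since $M\le d$, (4) also gives $B\ge M\log_2(1+\varepsilon^{-2})$. After decreasing $\varepsilon_\delta$, we therefore have $9Am\le\delta c'B/2$. Set $c_\delta=\delta c'/2$. Lemma 10 yields

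$$
\Pr(\tau=R)\le2\delta.
$$

**Some audit does not end.** On $\{\tau<R\}$, let $p$ be the conditional probability, given $\mathcal F_\tau$, that a probe $q$ in round $\tau$ is accurate. An accurate probe with $\|q\|\le\Lambda$ has $|e_k|\le1$. Since the round is not good,

$$
p\le\alpha+\frac{\|u_\tau\|^2+1}{\Lambda^2}.
$$

By Lemma 7, $\mathbb E[p\mathbf 1_{\tau<R}]\le\alpha+4/\Lambda^2=2\delta^2$.

The running averages of independent Bernoulli$(p)$ variables form a reverse martingale. By the maximal inequality, they ever reach $\delta$ with probability at most $p/\delta$. So the probability that $\tau<R$ and audit $\tau$ ends is at most $2\delta$. With probability at least $1-4\delta$, some audit never ends, and the algorithm makes all $T$ probes.

**Counting accurate probes.** Before the last probe of an audit, fewer than a $\delta$ fraction of its probes were accurate, unless it had made none. An audit of length $s$, complete or not, thus contains at most $\delta s+1$ accurate probes. Each round makes at most one further probe. The total is at most $\delta T+2R\le2\delta T$. $\square$

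## B Additional Proofs

**Proof of Proposition 3.** Fix a key. Condition on the generator's coins and on the seeds and noise of all other keys. Each query is then a function of this key's earlier scores. Let $\mathcal A$ be its transcript of scores.

Call a random vector $X$ *$s^2$-subgaussian* if $\mathbb Ee^{x^\top X}\le e^{s^2\|x\|^2/2}$ for all $x$. Then $\mathbb E\exp((x^\top X)^2/(4s^2))\le\sqrt2$ for each fixed unit $x$. The Donsker–Varadhan inequality gives, for any random unit vector $q$,

$$
\mathbb E(q^\top X)^2\le4s^2\big(I(X;q)+1\big).
\tag{8}
$$

In both schemes, $\tilde k-k=\sum_iX_i$ with independent centered terms. Put $I_i=I(X_i;\mathcal A\mid X_{-i})$. Independence gives

$$
I(X_i;\mathcal A)\le I_i,\qquad I(\tilde k;\mathcal A)\le\sum_iI_i.
$$

Compare the transcript with the one obtained by replacing $X_i$ with zero. The latter does not depend on $X_i$, so the chain rule for KL divergence gives

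$$
I_i\le\frac1{2\nu^2}\sum_{t\le T}\mathbb E(q_t^\top X_i)^2<\infty.
\tag{9}
$$

(a) The vector $\operatorname{sign}(r_i^\top k)r_i$ has the law of $|G|k+G'$. Here $G$ is a standard Gaussian, and $G'$ is an independent standard Gaussian in $k^\perp$. By Gaussian concentration, $|G|-\mathbb E|G|$ is $1$-subgaussian. Hence each $X_i$ is $(2/b^2)$-subgaussian, and $\tilde k-k$ is $(2/b)$-subgaussian.

By (8) and (9), $I_i\le\frac{\sqrt T}{2b}(I_i+1)$. Since $b\ge\sqrt T$, this gives $I_i\le\sqrt T/b$, and so $I(\tilde k;\mathcal A)\le\sqrt T$. By (8), the mean-square error is at most

$$
\nu^2+\frac8b(\sqrt T+1)\le\frac{24\sqrt T}b.
$$

(b) The coordinates of $\tilde k-k$ are independent and uniform on $[-h/2,h/2]$, so this vector is $(h^2/4)$-subgaussian. Let $X_i$ be its component along coordinate $i$.

If $\sqrt T\le d$, take $\nu^2=h^2\sqrt T$. Summing (9) gives $I(\tilde k;\mathcal A)\le\sqrt T/8$, and (8) bounds the mean-square error by $3h^2\sqrt T$. Otherwise take $\nu=0$. The squared error is then always at most $dh^2/4$. $\square$

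**Proof of Theorem 1.** Write $B=B(d,\varepsilon,T)$.

*Upper bound.* If $M/\varepsilon^2<d$, then $M=\sqrt T$ and $B\ge\sqrt T/\varepsilon^2$. Use Proposition 3(a) with $b=\lceil24\sqrt T/\varepsilon^2\rceil$.

Otherwise use Proposition 3(b) with $h^2=\varepsilon^2/(3M)$. The stored integer vector has norm at most $1/h+\sqrt d$. By volume, there are at most $\big(C'(1+1/(h\sqrt d))\big)^d$ such vectors, for an absolute constant $C'$. Since $B\ge d$ in this case, $O(B)$ bits suffice.

*Lower bound for large $M$.* Fix $\delta=1/16$ and suppose $M\ge M_\delta$. Apply Theorem 2 with accuracy $2\varepsilon$, padding with arbitrary queries if the algorithm ends early. If $b\le c_\delta B(d,2\varepsilon,T)$, the target's squared error, averaged over the experiment and the $T$ steps, is at least

$$
\tfrac34\cdot\tfrac78\cdot4\varepsilon^2>\varepsilon^2.
$$

This contradicts (1). By (4), $B(d,2\varepsilon,T)\ge B/4$.

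*Lower bound for $M<M_\delta$.* Take $n$ and $\mathcal K$ from Lemma 11 with $H=1/(48\varepsilon^2)$, so the squared separation is $16n\varepsilon^2$. Draw the keys and target as before. Ask one uniformly random unit query $q\in\mathbb R^n$, let $a$ be the target's score, and put $\hat k=n\,\mathbb E[qa\mid S]$.

The functions $\sqrt n\,q_i$ are orthonormal, so Bessel's inequality and (1) give $\mathbb E\|\hat k-k\|^2\le n\varepsilon^2$. The point of $\mathcal K$ nearest to $\hat k$ is therefore $k$ with probability at least $3/4$. By (2) and (3),

$$
(b+1)\ln2\ge\tfrac34\ln|\mathcal K|.
$$

Since $M$ is bounded, Lemma 11 and (4) give $\ln|\mathcal K|=\Omega(B)$. The additive constant is absorbed for small $\varepsilon_0$, because $B\ge\log_2(1+\varepsilon^{-2})$. $\square$

**Proof of Corollary 4.** Given a unit $k\in\mathbb R^d$, index the keys $(k,0)$ and $(0,1)$. To score $q$, run binary search over $\theta\in[-1,1]$ for $\lceil\log_2(2/\varepsilon)\rceil$ steps, using the queries $(q,\theta)/\sqrt{1+\theta^2}$. Raise the lower endpoint when the first key is selected, and lower the upper endpoint otherwise.

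The final interval has length at most $\varepsilon$. If no selection was a mistake, $q^\top k$ lies within $\sqrt2\,\varepsilon$ of that interval, so its midpoint is $2\varepsilon$-accurate.

This procedure is a memoryless scorer for one key. Apply Theorem 2 with $N=1$, $\delta=1/16$, accuracy $2\varepsilon$ and $T'$ queries. Every inaccurate score involves a mistake. Averaging over $\mathcal K$ gives a fixed key for which the probability bound holds. $\square$

**Proof of Corollary 5.** Take the plurality answer of $O(\log d)$ independent copies of the index. For each fixed pair, it equals $F(k,q)$ except with probability $1/(4d^2)$.

Run Algorithm 1 with $T=d^2$ and $\delta=1/16$. Couple this run with one in which every answer is $F(k,q)$. Given $k$, the queries of the second run are independent of the index. By a union bound, the two runs coincide with probability at least $3/4$, and then all probes are accurate.

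This contradicts Theorem 2 unless the copies together use $\Omega(B(d,\varepsilon,d^2))=\Omega(d\log(1/\varepsilon))$ bits. $\square$

**Proof of Proposition 6.** Use the vector $\tilde k$ of Proposition 3(a), with independent seeds and no score noise. Call $q$ *typical* if $|q^\top(\tilde k-k)|\le\varepsilon/4$. Since $\tilde k-k$ is $(2/b)$-subgaussian for every $b$, a fixed query is atypical with probability at most $2e^{-b\varepsilon^2/64}$.

For each key, maintain a vector $p$, initially zero. On query $q$, repeat

$$
p\leftarrow p+\frac\varepsilon4\operatorname{sign}\big(q^\top(\tilde k-p)\big)\,q
$$

while $|q^\top(\tilde k-p)|>\varepsilon/2$. Then return $q^\top p$.

On a typical query, the answer is $\varepsilon$-accurate, and each update decreases $\|k-p\|^2$ by at least $\varepsilon^2/16$. So at most $J=\lfloor16/\varepsilon^2\rfloor$ updates occur before the first atypical query. Allow no more than $J$ updates, and store each as a step number and a sign. Together with the query log, this list determines $p$.

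Fix the generator's coins and the other keys' seeds. The first atypical query is determined by its step number and the list of earlier updates. It thus belongs to a fixed set of at most $T(2T+1)^J$ vectors. A union bound over this set and over the keys bounds the failure probability by

$$
2NT(2T+1)^Je^{-b\varepsilon^2/64},
$$

which is at most $\delta$ for the stated $b$. $\square$
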